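# MATRIX-FREE SOLVERS WITH HILBERT-SPACE COMPLEXITY FOR EQUALITY CONSTRAINTS IN UMD BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products with an operator and its adjoint are needed to solve a linearized equality constraint in Banach space. Suppose the operator is surjective, with known bounds whose ratio is $\kappa$. If both spaces have unconditional martingale differences (UMD), then $O(\kappa\log(1/\varepsilon))$ products reduce the residual by the factor $\varepsilon$. This is the complexity of Krylov methods in Hilbert space. It is independent of the dimension, and it is optimal for operators on any infinite-dimensional UMD space. The result covers the reflexive Lebesgue and Sobolev spaces and their subspaces and quotients. In general the update rule is nonconstructive and only products are counted. For operators from $L^p$ to $L^p$ we give closed-form pointwise updates.

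We also prove that uniform convexity cannot replace UMD. Moreover, deterministic methods admit a bound that is uniform over all domain spaces and all finite-dimensional subspaces of the constraint space exactly when the constraint space is superreflexive. Finally, under Lipschitz, boundedness and uniform surjectivity assumptions, we obtain a mesh-independent first-order solver for the equality-constrained subproblems of augmented Lagrangian methods.

**Key words.** matrix-free methods; composite-step method; mesh independence; UMD space; superreflexivity; oracle complexity

**AMS subject classifications.** 49M37, 65J10, 90C48, 90C60, 46B09

## 1. Introduction.

We consider matrix-free methods for

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)=0, \tag{1.1}$$

where $X$ and $Y$ are Banach spaces, $f:X\to\mathbb R$ and $g:X\to Y$. Such methods access the Jacobian $A$ of $g$ only through the *products* $x\mapsto Ax$ and $y\mapsto A^*y$. Their basic task is to solve

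$$Ax=b,\qquad\text{where}\quad \|A\|\le M,\quad \|A^*y\|\ge\sigma\|y\|\ \ \forall y\in Y^*. \tag{1.2}$$

We set $\kappa=M/\sigma$. In Hilbert space, Krylov methods reach relative residual $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ products, and no method does better in the worst case [9, 22, 26].

Our motivation is the ALESQP method of Antil, Kouri and Ridzal [3], which reduces problems with general constraints to a sequence of problems (1.1). Its outer iteration is analyzed in Banach space. Its subproblem solver, the matrix-free sequential quadratic programming (SQP) method of [15], requires Hilbert spaces, and [3, §7] leaves the Banach case open. One cannot close this gap by fixing an inner product on each mesh, because the distance from $\ell_p^n$ to Euclidean space is $n^{|1/2-1/p|}$. We therefore ask in which spaces a mesh-independent matrix-free solver exists, and what it costs.

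We prove four results. First, if $X$ and $Y$ are UMD spaces, with constants $\beta_X$ and $\beta_Y$, then (1.2) can be solved with

$$O\big(\beta_X\beta_Y\,\kappa\log(1/\varepsilon)\big)$$

products (Theorem 5.2). This follows from a primal-dual method that attains the Hilbert-space rates for convex quadratic programs (Theorem 5.1). Its update rule depends on the spaces, the constraint sets and the known bounds, but is obtained by a compactness argument. Second, for operators from $L^p$ to $L^p$, an explicit rule attains the same order with a bounded number of scalar operations per unknown and product (Theorem 6.2). Third, a bound that is uniform over all domain spaces and all finite-dimensional subspaces of $Y$ exists if and only if $Y$ is superreflexive (Theorem 5.4). For uniformly convex spaces it need not be linear in $\kappa$ (Theorem 5.5). Both lower bounds concern deterministic methods. Fourth, under the usual SQP assumptions, these solvers yield a composite-step method for (1.1) that needs neither Riesz maps nor null-space projections (Theorem 7.3).

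Landweber and conjugate direction methods in Banach space are studied in [16, 25]. For $X=Y=L^p$ with $p>2$, the best dimension-free bound known to us comes from applying the method of Nemirovskii and Nesterov [21] to $\|Ax-b\|^2$. It requires $O(\kappa^{2p/(p+2)})$ products per halving of the residual. The underlying rate $k^{-1-2/p}$ is optimal for general smooth convex functions [14], whereas Theorem 5.1 gives $k^{-2}$ for quadratics. Mirror prox [20] has the rate $1/k$ when $X$ and $Y^*$ both carry bounded strongly convex regularizers. For $X=Y=L^p$, this leaves only $p=2$. Sherman's area convexity [27] overcomes this restriction in the maximum norm, but it uses the matrix of absolute values of $A$, which a matrix-free method does not have. Adaptive methods [10, 11] learn diagonal metrics, and the product complexity of simplex-based games is studied in [18, 19].

Several of our tools are borrowed. The outer form of our iteration is that of [7, 8], and the cancellation of coupling errors against movement terms is as in [20, 24]. Minimax duality for online strategies appears in [1, 6, 28]. Foster, Rakhlin and Sridharan [13] connected UMD to online learning by bounding regret with a Rademacher average of the *gradients*. Our step is to subtract from the regret a Rademacher average of the *increments of the iterates*. Every bounded operator acts boundedly on such averages, so they can take the place of the sums of squares used in Hilbert space.

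Sections 2 and 3 contain the notation and the computational model. We construct the method in Section 4 and prove upper and lower bounds in Section 5. Section 6 gives the explicit rule, Section 7 treats (1.1), and Section 8 lists consequences for particular spaces.

## 2. Notation.

All spaces are real and nonzero. We write $B_R^E$ for the closed ball of radius $R$ in $E$, and $p'=p/(p-1)$. For $z_1,\dots,z_k\in E$ we set $z_0=0$, $\Delta z_t=z_t-z_{t-1}$ and

$$[z]:=\Big(\mathbb E\Big\|\sum_{t=1}^k\xi_t\,\Delta z_t\Big\|^2\Big)^{1/2},$$

where the $\xi_t$ are independent uniform signs. Martingales $z_1,\dots,z_k$ are defined on finite probability spaces.

The space $E$ is *UMD* if

$$\mathbb E\Big\|\sum_t s_t\Delta z_t\Big\|^2\le\beta^2\,\mathbb E\|z_k\|^2$$

for all martingales and all fixed signs $s_t$. The least such $\beta$ is $\beta_E\ge1$. Allowing $\mathbb Ez_1\neq0$ does not change this constant, as one sees by multiplying the martingale by an independent sign. Averaging over the signs gives

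$$\mathbb E[z]^2\le\beta_E^2R^2\quad\text{for every martingale with values in }B_R^E. \tag{2.1}$$

The space $E$ is *superreflexive* if every Banach space finitely representable in it is reflexive. We use the following facts.

- **(F1)** UMD spaces are reflexive, $\beta_{E^*}=\beta_E$, and $\beta$ does not increase on closed subspaces or quotients. Lebesgue, Sobolev and Besov spaces with exponents in $(1,\infty)$ are UMD, as are their finite products. Moreover, $\beta_{L^p}\le C\max\{p,p'\}$ [17].
- **(F2)** If $E$ is UMD and infinite dimensional, then there is $D\ge1$ such that, for every $n$, there are operators $i:\ell_2^n\to E$ and $j:E\to\ell_2^n$ with $ji=I$, $\|i\|\le1$ and $\|j\|\le D$. This holds in all infinite-dimensional K-convex spaces [12], and UMD spaces are K-convex [17].
- **(F3)** $E$ is superreflexive if and only if $E^*$ is. In that case there are $q\in[2,\infty)$ and $C$ with $\sum_t\mathbb E\|\Delta z_t\|^q\le C^q\,\mathbb E\|z_k\|^q$ for all martingales [23]. In Hilbert space, $q=2$.
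- **(F4)** A closed, bounded, convex set that omits $0$ and is not weakly compact contains a basic sequence [2, Th. 1.5.6].

## 3. Problem Formulation and Assumptions.

In addition to (1.2), we consider the saddle-point problem on $U\times V\subseteq X\times Y^*$ for

$$\mathscr L(x,y)=\varphi(x)+\langle y,Ax-b\rangle,\qquad \varphi(x)=\tfrac12\langle Hx,x\rangle+\langle c,x\rangle,$$

where $b\in Y$ and $c\in X^*$. Its error measure is

$$\operatorname{gap}(x,y)=\sup_{u\in U,\,v\in V}\{\mathscr L(x,v)-\mathscr L(u,y)\}.$$

*Assumption 3.1 (Problem Data).*
- (A0) $A\in\mathcal L(X,Y)$ satisfies the bounds in (1.2), with $0<\sigma\le M$.
- (A1) $X$ and $Y$ are UMD spaces.
- (A2) $H\in\mathcal L(X,X^*)$ is symmetric and nonnegative with $\|H\|\le L$. The sets $U\subseteq B_R^X$ and $V\subseteq B_\rho^{Y^*}$ are nonempty, closed and convex, with $R,\rho>0$.

A *method* is a deterministic procedure that knows all data except $A$ and $H$. It accesses these operators through adaptively chosen exact products. We denote by $N(X,Y;\kappa,\varepsilon)$ the least number of products with which some method guarantees $\|Ax-b\|\le\varepsilon\|b\|$ for all $b$ and all $A$ satisfying (A0). By scaling, this number depends on $M$ and $\sigma$ only through $\kappa$.

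*Definition 3.2.* A *basic solver* with constant $K\ge1$ and cost $k_0\ge1$ performs each of the following tasks with at most $k_0$ products, whenever (A0) holds.
- **(R)** Given $b\in Y$, find $x$ with $\|x\|\le K\|b\|/\sigma$ and $\|Ax-b\|\le\frac12\|b\|$.
- **(T)** Given $c\in X^*$, find either $y$ with $\|c+A^*y\|\le\frac12\|c\|$, or $x$ with

$$\|x\|\le K\quad\text{and}\quad\langle c,x\rangle+2K\sigma^{-1}\|c\|\,\|Ax\|\le-\tfrac14\|c\|.$$

Task (R) produces a quasi-normal step. Task (T) either improves a multiplier estimate or produces a nearly tangential descent direction.

**LEMMA 3.3.** *Let (A0) hold.*

(a) *Suppose that $k_0$ products suffice to find $(x,y)\in U\times V$ with $\operatorname{gap}(x,y)\le\sigma R\rho/8$ whenever $H=0$, $U=B_R^X$, $V=B_\rho^{Y^*}$ and $\|b\|\le\sigma R$. Then there is a basic solver with $K=1$ and cost $k_0$.*

(b) *For $0<\varepsilon<1$, a basic solver finds $x$ with $\|Ax-b\|\le\varepsilon\|b\|$ and $\|x\|\le2K\|b\|/\sigma$ using at most $(k_0+1)\lceil\log_2(1/\varepsilon)\rceil$ products.*

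*Proof.* In the setting of (a),

$$\operatorname{gap}(x,y)=\langle c,x\rangle+\rho\|Ax-b\|+R\|c+A^*y\|+\langle y,b\rangle. \tag{3.1}$$

Both tasks are trivial for zero input. For (R), take $c=0$, $\rho=1$ and $R=\|b\|/\sigma$. By (A0), the last two terms of (3.1) have a nonnegative sum. Hence $\|Ax-b\|\le\|b\|/8$.

For (T), take $b=0$, $R=1$ and $\rho=2\|c\|/\sigma$, so that the gap is at most $\|c\|/4$. If $\|c+A^*y\|>\|c\|/2$, then (3.1) gives the second alternative.

For (b), apply (R) to successive residuals and add the corrections. Each residual costs one further product, and the bounds on the corrections form a geometric series. ∎

## 4. A Primal-Dual Method without Inner Products.

A *rule* on a set $U\subseteq E$ is a family of maps $\pi_t:(E^*)^t\to U$, $t=1,\dots,k$. Its $t$-th output may depend on its $t$-th input. The next lemma converts a martingale inequality into a deterministic rule.

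**LEMMA 4.1.** *Let $E$ be reflexive, and let $U\subset E$ be nonempty, closed, bounded and convex. Let $\Gamma:E^k\to\mathbb R$ be convex and continuous. Suppose that $\mathbb E\,\Gamma(z_1,\dots,z_k)\le\bar\Gamma$ for every $U$-valued martingale. Then there is a rule on $U$ whose outputs $z_t=\pi_t(h_1,\dots,h_t)$ satisfy*

$$\sum_{t=1}^k\langle h_t,z_t-u\rangle+\Gamma(z_1,\dots,z_k)\le\bar\Gamma\qquad\forall\,h_1,\dots,h_k\in E^*,\ u\in U. \tag{4.1}$$

*Proof.* The set of rules is a product of copies of $U$. It is convex, and it is compact in the product of the weak topologies. For a scenario $\omega=(h_1,\dots,h_k,u)$, let $\ell_\omega(\pi)$ be the left side of (4.1). This is a convex, lower semicontinuous function of $\pi$. By compactness, it suffices to satisfy (4.1) on each finite set $\Omega$ of scenarios.

Suppose instead that $\mu:=\min_\pi\max_{\omega\in\Omega}\ell_\omega(\pi)>\bar\Gamma$. The convex set

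$$\{v\in\mathbb R^\Omega:\ \text{some }\pi\text{ satisfies }\ell_\omega(\pi)\le v_\omega\text{ for all }\omega\}$$

is disjoint from the open convex set $\{v:\max_\omega v_\omega<\mu\}$. Separating them gives a probability on $\Omega$ with $\mathbb E\,\ell_\omega(\pi)\ge\mu$ for every $\pi$.

For this probability, define

$$z_t=\mathbb E(u\mid h_1,\dots,h_t),$$

and extend it arbitrarily to histories of probability zero. This is a rule whose outputs form a $U$-valued martingale. Moreover, $\mathbb E\langle h_t,z_t-u\rangle=0$ for every $t$. Therefore $\mathbb E\,\ell_\omega(\pi)\le\bar\Gamma<\mu$, a contradiction. ∎

If $E$ is UMD, $U\subseteq B_R^E$ and $a>0$, then (2.1) allows the choice $\Gamma=a[z]^2$. We obtain a *rule of weight $a$*, which satisfies

$$\sum_{t=1}^k\langle h_t,z_t-u\rangle\le a\big(\beta_E^2R^2-[z]^2\big)\qquad\forall u\in U. \tag{4.2}$$

**Algorithm 4.1** Primal-Dual Method in UMD Spaces

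**Input:** The number of steps $k$. Set $\lambda=\beta_Y\rho/(\beta_XR)$. Choose a rule $\pi^X$ on $U$ of weight $L+kM\lambda/2$ and a rule $\pi^Y$ on $V$ of weight $kM/(2\lambda)$. Set $x_{-1}=x_0=\bar x_0=0$ and $S_t=t(t+1)/2$.

**for** $t=1,\dots,k$ **do**
1. $h_t^Y=t(b-Ax_{t-1})-(t-1)(Ax_{t-1}-Ax_{t-2})$ and $y_t=\pi_t^Y(h_1^Y,\dots,h_t^Y)$
2. $w_t=(S_{t-1}\bar x_{t-1}+tx_{t-1})/S_t$
3. $h_t^X=t(Hw_t+c+A^*y_t)$ and $x_t=\pi_t^X(h_1^X,\dots,h_t^X)$
4. $\bar x_t=(S_{t-1}\bar x_{t-1}+tx_t)/S_t$

**end for**

**return** $\bar x=\bar x_k$ and $\bar y=S_k^{-1}\sum_t t\,y_t$

Each step uses one product with each of $A$, $A^*$ and $H$.

*Remark 4.2 (Hilbert Spaces).* In Hilbert space, $[z]^2=\sum_t\|\Delta z_t\|^2$, and the projected step $z_t=\mathbf P_U(z_{t-1}-h_t/(2a))$ satisfies (4.2). Algorithm 4.1 is then a variant of the method in [8].

## 5. Convergence Theory.

### 5.1. Complexity in UMD Spaces.

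The first result does not require $A$ to be surjective.

**THEOREM 5.1.** *Let (A1) and (A2) hold, and let $\|A\|\le M$ with $M>0$. Then Algorithm 4.1 returns $(\bar x,\bar y)\in U\times V$ with*

$$\operatorname{gap}(\bar x,\bar y)\le\frac{2\beta_X^2LR^2}{k^2}+\frac{10\beta_X\beta_YMR\rho}{k}.$$

*Proof.* Fix $u\in U$ and $v\in V$. Let $l_t\le\varphi$ be the linearization of $\varphi$ at $w_t$. Since $\bar x_t-w_t=t\Delta x_t/S_t$ and $t^2\le2S_t$,

$$\begin{aligned}S_t\varphi(\bar x_t)&\le S_{t-1}l_t(\bar x_{t-1})+t\,l_t(x_t)+\langle H\Delta x_t,\Delta x_t\rangle\\&\le S_{t-1}\varphi(\bar x_{t-1})+t\varphi(u)+t\langle Hw_t+c,x_t-u\rangle+\langle H\Delta x_t,\Delta x_t\rangle.\end{aligned}\tag{5.1}$$

The bilinear part satisfies

$$S_k\big(\langle v,A\bar x-b\rangle-\langle\bar y,Au-b\rangle\big)=\sum_t t\langle A^*y_t,x_t-u\rangle+\sum_t\langle v-y_t,t(Ax_t-b)\rangle.$$

In the last sum we insert

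$$t(Ax_t-b)=-h_t^Y+tA\Delta x_t-(t-1)A\Delta x_{t-1}$$

and sum by parts. Adding (5.1) for $t=1,\dots,k$ gives

$$\begin{aligned}S_k\big(\mathscr L(\bar x,v)-\mathscr L(u,\bar y)\big)\le{}&\sum_t\langle h_t^X,x_t-u\rangle+\sum_t\langle y_t-v,h_t^Y\rangle+\sum_t\langle H\Delta x_t,\Delta x_t\rangle\\&+\sum_{t<k}t\langle\Delta y_{t+1},A\Delta x_t\rangle+k\langle v-y_k,A\Delta x_k\rangle.\end{aligned}\tag{5.2}$$

The last term is at most $4kMR\rho$.

Let $\xi_0,\dots,\xi_k$ be independent signs, and set $d=\sum_{t=1}^k\xi_t\Delta x_t$. Then

$$\sum_t\langle H\Delta x_t,\Delta x_t\rangle=\mathbb E\langle Hd,d\rangle\le L[x]^2.$$

Next, let $s_t\in\{\pm1\}$ be the sign of $\langle\Delta y_{t+1},A\Delta x_t\rangle$, with $s_0=1$. By the Cauchy–Schwarz inequality,

$$\sum_{t<k}|\langle\Delta y_{t+1},A\Delta x_t\rangle|=\mathbb E\Big\langle\sum_{t=0}^{k-1}\xi_ts_t\Delta y_{t+1},\,Ad\Big\rangle\le M[x][y]\le\frac{M\lambda}2[x]^2+\frac M{2\lambda}[y]^2.$$

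We now apply (4.2) to the first two sums in (5.2). By the choice of the weights, the terms in $[x]^2$ and $[y]^2$ cancel. The right side of (5.2) is therefore at most

$$\beta_X^2LR^2+k(\beta_X\beta_Y+4)MR\rho.$$

Division by $S_k\ge k^2/2$ completes the proof. ∎

**THEOREM 5.2.** *Let (A1) hold. Then there is a basic solver with $K=1$ and cost $2\lceil80\beta_X\beta_Y\kappa\rceil$. In particular, for $0<\varepsilon<1$,*

$$N(X,Y;\kappa,\varepsilon)\le163\,\beta_X\beta_Y\,\kappa\,\lceil\log_2(1/\varepsilon)\rceil.$$

*If $X$ is infinite dimensional, then there is $c_X>0$ such that $N(X,X;\kappa,\varepsilon)\ge c_X\kappa\log(1/\varepsilon)$ for all $\kappa\ge1/c_X$ and $\varepsilon\le c_X$.*

*Proof.* The upper bounds follow from Theorem 5.1 and Lemma 3.3.

For the lower bound, we use the Euclidean result [22]; see also [9, 26]. There is an absolute constant $c_0>0$ such that, for $\kappa_0\ge1/c_0$, $\varepsilon_0\le c_0$ and suitable $n$,

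$$N(\ell_2^n,\ell_2^n;\kappa_0,\varepsilon_0)\ge c_0\kappa_0\log(1/\varepsilon_0).$$

Take $i$, $j$ and $D$ from (F2). Given a matrix $B$ with $\|B\|\le1$ and $\|B^{-1}\|\le\kappa_0$, set $A=iBj+I-ij$. Then $\|A\|\le3D$ and $\|A^{-1}\|\le3D\kappa_0$. A product with $A$ or $A^*$ costs one product with $B$ or $B^*$. Since $jA=Bj$, the inequality $\|Ax-ib\|\le\varepsilon\|ib\|$ implies $\|Bjx-b\|\le D\varepsilon\|b\|$. It remains to take $\kappa_0=\kappa/(9D^2)$ and $\varepsilon_0=D\varepsilon$. ∎

### 5.2. Operators That Resist Exact Products.

To prove lower bounds outside the UMD class, we construct a well-conditioned operator whose observed range lies in a hyperplane far from $b$.

**LEMMA 5.3.** *Let $Y$ and $Z$ be finite dimensional. Let $Q\in\mathcal L(Z,Y)$ satisfy $\|Q\|\le1$ and $\|Q^*y\|\ge\frac12\|y\|$. Fix $b\in B_1^Y$, $a\ge1$ and $\theta>0$. Suppose that to each sequence $y_1,\dots,y_k\in Y^*$ one can assign operators $T_1,\dots,T_k\in\mathcal L(Z,Y)$ and a functional $\phi\in B_1^{Y^*}$, with $T_t$ depending only on $y_1,\dots,y_t$, such that*

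$$\|T_t\|\le a,\qquad T_t^*y_i=Q^*y_i\ \ (i\le t),\qquad T_t^*\phi=0,\qquad\langle\phi,b\rangle\ge\theta. \tag{5.3}$$

*Then there is a finite-dimensional space $X$ with $N(X,Y;6a,\varepsilon)\ge k$ for all $\varepsilon<\theta$. If $Z$ is a Hilbert space, then $X$ can be chosen to carry a Hilbert norm $|\cdot|$ with $\|x\|_X\le|x|\le2(k+1)\|x\|_X$.*

*Proof.* Let $d=16k\dim Z$. Let $\mathcal S$ be the set of unit vectors of $\mathbb R^d$ within angle $\pi/12$ of one of the coordinate vectors $e_i$. Any two elements of $\mathcal S$ have inner product at least $-1/2$. Moreover, every subspace of codimension at most $d/16$ meets $\mathcal S$. Indeed, the squared distances of the $e_i$ to the subspace add up to its codimension, so one distance is at most $1/4<\sin(\pi/12)$.

Let $X$ consist of the tuples $x=(x^1,\dots,x^{k+1})$, where $x^t:(\mathbb R^d)^t\to Z$ is multilinear. For $u\in\mathcal S^{k+1}$, set $P_t^ux=x^t(u_1,\dots,u_t)$ and $P_{k+2}^u=0$. Define the norm

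$$\|x\|_X=\sup_{u\in\mathcal S^{k+1}}\sum_{t=1}^{k+1}\|P_t^ux-P_{t+1}^ux\|.$$

For $v\in\mathcal S^{k+1}$ and $z\in Z$, define $J^vz\in X$ by $P_t^uJ^vz=p_tz$, where $p_t=\prod_{i\le t}(u_i\cdot v_i)$. Since $1-\gamma\le3(1-|\gamma|)$ on $[-1/2,1]$, we have $|p_t-p_{t+1}|\le3(|p_t|-|p_{t+1}|)$. This also holds with $p_{k+2}=0$. Summation gives $\|J^v\|\le3$.

Consider a method that uses fewer than $k$ products. We may assume that in round $t=1,\dots,k$ it asks first for $A^*y_t$ and then for $Ax_t$, and that it outputs $x_k$. Set $T_0=0$ and $T_{k+1}=Q$. When $y_t$ is submitted, we choose $u_t\in\mathcal S$ such that

$$P_t^ux_i=0\qquad\forall\,i<t.$$

These are at most $k\dim Z$ linear conditions on $u_t$, so the choice is possible. We answer both requests of the round with

$$A_t=\sum_{j\le t}(T_j-T_{j-1})P_j^u.$$

After round $k$, we choose $u_{k+1}$ in the same way and set $A=A_{k+1}$.

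For $j>t$ we have $P_j^ux_t=0$ and $(T_j-T_{j-1})^*y_t=0$. Hence all answers agree with $A$. Summation by parts gives $A=\sum_tT_t(P_t^u-P_{t+1}^u)$, so $\|A\|\le a$. Since $AJ^u=Q$, we also have $\|A^*y\|\ge\|y\|/6$. Finally, $Ax_k=A_kx_k\in\ker\phi$, and therefore $\|Ax_k-b\|\ge\theta$.

If $Z$ is a Hilbert space, let $\|\cdot\|_2$ be the Hilbert–Schmidt norm on $X$. Then $\|x\|_X\le2\sqrt{k+1}\,\|x\|_2$ and $\|J^vz\|_2=\sqrt{k+1}\,\|z\|$. Replacing $\|x\|_X$ by $\max\{\|x\|_X,\|x\|_2/\sqrt{k+1}\}$ preserves all the estimates above. We then take $|x|=2\sqrt{k+1}\,\|x\|_2$. ∎

### 5.3. Characterization of Mesh Independence.

In the next theorem, the implication (a) ⇒ (b) is in essence mirror descent; cf. [28]. The new part is the converse.

**THEOREM 5.4.** *For a Banach space $Y$, the following conditions are equivalent.*

(a) *$Y$ is superreflexive.*

(b) *There are $C$ and $q$ such that, for every Banach space $X$ and every closed subspace $Y_0\subseteq Y$, operators from $X$ to $Y_0$ admit a basic solver with $K=1$ and cost at most $C\kappa^q$.*

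(c) *For all $\kappa\ge1$ and $\varepsilon\in(0,1)$, the numbers $N(\ell_1^n,Y_0;\kappa,\varepsilon)$ are bounded uniformly over $n$ and all finite-dimensional $Y_0\subseteq Y$.*

*Proof.* Assume (a), and let $C_1$ and $q$ be the constants of (F3) for $Y^*$. A martingale in $B_\rho^{Y_0^*}$ lifts to one in $B_\rho^{Y^*}$: extend its terminal value by the Hahn–Banach theorem and take conditional expectations. By Hölder's inequality, such a martingale satisfies $\mathbb E\sum_t\|\Delta y_t\|\le C_1\rho k^{1-1/q}$.

In the setting of Lemma 3.3(a), apply Lemma 4.1 on $V$ with $\Gamma=2MR\sum_t\|\Delta y_t\|$. Let $x_t\in U$ minimize $\mathscr L(\cdot,y_{t-1})$ to within $\sigma R\rho/16$. Obtain $y_t$ from the input $h_t=b-Ax_t$. Since $\|h_t\|\le2MR$,

$$\sum_t\big(\mathscr L(x_t,v)-\mathscr L(x_t,y_{t-1})\big)\le\sum_t\langle y_t-v,h_t\rangle+\Gamma\le2C_1MR\rho k^{1-1/q}.$$

For $k\ge(32C_1\kappa)^q$, the averages of the $x_t$ and the $y_{t-1}$ have gap at most $\sigma R\rho/8$. This proves (b). Lemma 3.3(b) shows that (b) implies (c).

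Now suppose that (a) fails. By (F3), some nonreflexive space $W$ is finitely representable in $Y^*$. Fix $w^*\in W^*$ of norm one. The set $\{w\in B_1^W:\langle w^*,w\rangle\ge1/2\}$ has interior points and so is not weakly compact. By (F4), it contains a basic sequence $(w_i)$. Let $B$ be four times its basis constant.

Given $k$, choose an integer $J>(1+8B)^k$ and set $m=J^k$. Embed the span of $w_1,\dots,w_m$ in $Y^*$ with distortion at most two. Restrict the resulting functionals to a finite-dimensional subspace $Y_0$ that norms their span within a factor of two. This gives $\phi_1,\dots,\phi_m\in Y_0^*$ with

$$\tfrac14\Big\|\sum_i\alpha_iw_i\Big\|\le\Big\|\sum_i\alpha_i\phi_i\Big\|\le\Big\|\sum_i\alpha_iw_i\Big\|.$$

The $\phi_i$ have basis constant at most $B$. The functional $\sum\alpha_i\phi_i\mapsto\frac14\langle w^*,\sum\alpha_iw_i\rangle$ has norm at most one. Extending it gives $b\in B_1^{Y_0}$ with $\langle\phi_i,b\rangle\ge1/8$ for all $i$.

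For an interval $I$ of indices, let $\Phi_I=\operatorname{span}\{\phi_i:i\in I\}$. Let $F\subseteq Y_0^*$ have dimension at most $k$. Call $I$ *bad for $F$* if some unit vector of $\Phi_I$ is at distance less than $1/(4B)$ from $F$. Unit vectors belonging to disjoint intervals are at least $1/B$ apart. Disjoint bad intervals thus produce points of $B_2^F$ that are at least $1/(2B)$ apart. By comparison of volumes, there are at most $(1+8B)^k$ such points.

Starting from $I_0=\{1,\dots,m\}$, split $I_{t-1}$ into $J$ equal intervals. Let $I_t$ be the first one that is not bad for $F_t=\operatorname{span}\{y_1,\dots,y_t\}$. For $v\in B_1^{Y_0}$, the functional $y+\psi\mapsto\langle\psi,v\rangle$ on $F_t\oplus\Phi_{I_t}$ has norm at most $4B$. Hence there is $v^{(t)}\in B_{4B}^{Y_0}$ that is annihilated by $F_t$ and agrees with $v$ on $\Phi_{I_t}$.

Let $v_1,\dots,v_l$ be a $\frac12$-net of $B_1^{Y_0}$. Set $Z=\ell_1^l$, $Qe_j=v_j$ and $T_te_j=v_j-v_j^{(t)}$, and let $\phi=\phi_i$ with $i\in I_k$. Then (5.3) holds with $a=1+4B$ and $\theta=1/8$.

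Let $X$ be the space given by Lemma 5.3. Compose its operators with the fixed map $\ell_1^n\to X$ defined by a $\frac12$-net of $B_1^X$. This at most doubles $\kappa$, and a method for the composed problem solves the original one with the same number of products. Thus $N(\ell_1^n,Y_0;12a,1/9)\ge k$. Since $a$ does not depend on $k$, condition (c) fails. ∎

For a Hilbert space $Y$, Theorem 5.4(b) holds with $q=2$. This exponent cannot be lowered over the class of uniformly convex domains.

**THEOREM 5.5.** *For every $s<2$, there is a uniformly convex space $X$ such that $N(X,\ell_2;\kappa,1/2)\ge\kappa^s$ for all sufficiently large $\kappa$.*

*Proof.* In Lemma 5.3, take $Y=Z=\ell_2^{2k+1}$, $Q=I$ and a unit vector $b$. Set $V_0=\mathbb Rb$. Given $y_t$, choose a unit vector $h_t$ orthogonal to $V_{t-1}+\mathbb Ry_t$, and define

$$V_t=V_{t-1}+\operatorname{span}\{y_t,h_t\},\qquad\phi_t=b+k^{-1/2}\sum_{i\le t}h_i,\qquad T_tz=\mathbf P_{V_t}z-\sqrt k\,(\phi_t,z)\,h_t.$$

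Then $\|T_t\|\le3\sqrt k$ and $T_t^*y_i=y_i$ for $i\le t$. Since $\mathbf P_{V_t}\phi_k=\phi_t$ and $(h_t,\phi_k)=k^{-1/2}$, we also have $T_t^*\phi_k=0$. Thus (5.3) holds with $\phi=\phi_k/\sqrt2$ and $\theta=1/\sqrt2$. We obtain a space $E_k$ with $N(E_k,\ell_2^{2k+1};18\sqrt k,1/2)\ge k$, together with the Hilbert norm $|\cdot|$ of the lemma.

Fix $q>2$. Complexify $E_k$ by $\|x+\mathrm iy\|=\sup_\tau\|x\cos\tau+y\sin\tau\|$, and complexify $|\cdot|$ as a Hilbert norm. Interpolate between these norms by the complex method with parameter $2/q$ [5, Chs. 4–5]. Let $X_k$ be the real part of the resulting space. Then

$$\|x\|_{E_k}\le\|x\|_{X_k}\le(2k+2)^{2/q}\|x\|_{E_k}.$$

The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on the $\ell_\infty$-sum of two copies of any space. It has norm $\sqrt2$ on the $\ell_2$-sum of two copies of a Hilbert space. By interpolation, $X_k$ satisfies Clarkson's inequality

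$$\|x+y\|^q+\|x-y\|^q\le2^{q-1}(\|x\|^q+\|y\|^q).$$

So does $\ell_2$. Hence the $\ell_q$-sum $X$ of $\ell_2,X_1,X_2,\dots$ satisfies it and is uniformly convex.

Extend each operator $A$ on $X_k$ to $X$ by $(x_0,x_1,\dots)\mapsto(Ax_k,x_0)\in\ell_2^{2k+1}\oplus_2\ell_2$. This increases the bound $M=3\sqrt k$ by at most the factor $\sqrt2$ and preserves the lower bound on the adjoint. Therefore

$$N(X,\ell_2;\kappa,1/2)\ge k\qquad\text{whenever}\qquad\kappa\ge18\sqrt{2k}\,(2k+2)^{2/q}.$$

It remains to choose $q$ with $s(1/2+2/q)<1$. ∎

*Remark 5.6 (Role of UMD).* Theorem 5.1 uses only reflexivity and the one-sided inequality (2.1) for $X$ and $Y^*$. We do not claim that UMD is necessary for a bound linear in $\kappa$.

## 6. Explicit Steps in Lebesgue Spaces.

In $L^p$, we can replace Lemma 4.1 by a scalar recursion applied at every point. The recursion is in the spirit of the pathwise martingale inequalities of [4] and, for exponents above two, of AdaGrad [10].

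Let $r\in(1,\infty)\setminus\{2\}$ and $s=r'$. For real numbers $G_0=0,G_1,\dots,G_t$, define $z_t=\mathcal Z_r(G_1,\dots,G_t)$ as follows. If $r>2$, set

$$Q_t=G_t^2+\sum_{i\le t}(\Delta G_i)^2,\qquad n_t=\max_{i\le t}\sqrt{Q_i},\qquad z_t=n_t^{s-2}G_t, \tag{6.1}$$

with $z_t=0$ when $n_t=0$. If $r<2$, set

$$m_t^\pm=\max_{0\le i\le t}(\pm G_i),\qquad z_t^\pm=(m_t^\pm)^{s-2}\big(\pm(s-1)G_t-(s-2)m_t^\pm\big),\qquad z_t=z_t^+-z_t^-. \tag{6.2}$$

Both recursions need bounded storage and bounded work per step. We write

$$z^\#=\max_{t\le k}|z_t|+\Big(\sum_{t\le k}(\Delta z_t)^2\Big)^{1/2}.$$

**LEMMA 6.1.** *There is $\gamma_r>0$ such that, for all $k$ and all $G_1,\dots,G_k$,*

$$W:=\sum_{t=1}^kz_t\Delta G_t\ \ge\ \gamma_r\big(|G_k|^s+(z^\#)^r\big).$$

*Proof.* Throughout, $C$ depends only on $r$.

First let $r>2$, so that $1<s<2$. After deleting initial zeros, we may assume that $G_1\ne0$. Put $w_t=n_t^{s-2}$, $n=n_k$ and $B_t=\sum_{i\le t}(\Delta G_i)^2$. The $w_t$ are nonincreasing, and $\Delta Q_t=2G_t\Delta G_t$. Hence

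$$2W=w_kQ_k+\sum_{t=2}^k(w_{t-1}-w_t)Q_{t-1},$$

where all terms are nonnegative. If $B_k\ge n^2/24$, then $2W\ge n^s/24$. Otherwise,

$$Q_t\le2Q_{t-1}+3(\Delta G_t)^2\le2Q_{t-1}+n^2/8.$$

Let $\tau$ be the first index with $n_\tau\ge n/2$. Then $\tau\ge2$. If $t\ge\tau$ and $w_t<w_{t-1}$, then $Q_t\ge n^2/4$, and hence $Q_{t-1}\ge n^2/16$. Therefore

$$2W\ge\tfrac1{16}n^2(w_{\tau-1}-w_k)\ge\tfrac1{16}(2^{2-s}-1)n^s.$$

In both cases $|G_k|^s\le n^s\le CW$.

We have $|z_t|\le n^{s-1}$ and $\Delta z_t=w_t\Delta G_t-(w_{t-1}-w_t)G_{t-1}$, where the last term is absent for $t=1$. Comparison with integrals gives

$$\sum_tw_t^2(\Delta G_t)^2\le\sum_tB_t^{s-2}\Delta B_t\le\frac{n^{2s-2}}{s-1},\qquad\sum_{t\ge2}(w_{t-1}-w_t)n_{t-1}\le\frac{2-s}{s-1}\,n^{s-1}.$$

Since $|G_{t-1}|\le n_{t-1}$, it follows that $z^\#\le Cn^{s-1}$. The identity $(s-1)r=s$ completes this case.

Now let $r<2$, so that $s>2$. For $m\ge0$, let $\psi_m(G)$ equal $G^s/s$ for $G\ge m$. For $G\le m$, let it equal the second-order Taylor polynomial of that function at $m$. Then

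$$\psi_m''(G)=(s-1)\max\{G,m\}^{s-2},\qquad\min\psi_m=\frac{s-2}{2s(s-1)}\,m^s.$$

With $m=m_{t-1}^+$, we have $z_{t-1}^+=\psi_m'(G_{t-1})$, $z_t^+=\psi_m'(G_t)$ and $\psi_m(G_t)=\psi_{m_t^+}(G_t)$.

If $m_k^+=0$, then $z^+$ vanishes identically. Otherwise $0\le\psi_m''\le\Lambda:=(s-1)(m_k^+)^{s-2}$ between $G_{t-1}$ and $G_t$. Consequently,

$$z_t^+\Delta G_t-\psi_m(G_t)+\psi_m(G_{t-1})=\int_{G_{t-1}}^{G_t}(z_t^+-\psi_m')\ \ge\ \frac1\Lambda\int_{G_{t-1}}^{G_t}(z_t^+-\psi_m')\psi_m''=\frac{(\Delta z_t^+)^2}{2\Lambda}.$$

Summation yields

$$W^+:=\sum_tz_t^+\Delta G_t\ge\frac{s-2}{2s(s-1)}(m_k^+)^s+\frac1{2\Lambda}\sum_t(\Delta z_t^+)^2.$$

Thus $(m_k^+)^s\le CW^+$ and $\sum_t(\Delta z_t^+)^2\le C(W^+)^{2/r}$. The same argument applies to $-G$, and $W=W^++W^-$. Finally, $|G_t|\le\max\{m_k^+,m_k^-\}$ and $|z_t|\le C\max\{m_k^+,m_k^-\}^{s-1}$. These bounds prove the claim. ∎

**Algorithm 6.1** Pointwise Primal-Dual Method

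**Input:** The number of steps $k$. Set $\eta=\min\{\gamma_p,\gamma_{p'}\}/(3M)$, $x_{-1}=x_0=0$, $F_0=0$ and $G_0=0$.

**for** $t=1,\dots,k$ **do**
1. $F_t=F_{t-1}+\eta\,(A(2x_{t-1}-x_{t-2})-b)$ and $y_t=\mathcal Z_{p'}(F_1,\dots,F_t)$, pointwise
2. $G_t=G_{t-1}-\eta\,(c+A^*y_t)$ and $x_t=\mathcal Z_p(G_1,\dots,G_t)$, pointwise

**end for**

**return** the arithmetic means $\bar x$ and $\bar y$

**THEOREM 6.2.** *Let $X=L^p(\mu)$ and $Y=L^p(\nu)$ with $p\in(1,\infty)\setminus\{2\}$. After scaling its input, Algorithm 6.1 is a basic solver of cost at most $C_p\kappa$. The constants $C_p$ and $K$ depend only on $p$.*

*Proof.* The rule $\mathcal Z_r$ maps $L^{r'}$ into $L^r$, because $|z_t|\le C\max_{i\le t}|G_i|^{r'-1}$. Let $u$ and $v$ lie in the unit balls of $X$ and $Y^*$, and take $H=0$. The calculation leading to (5.2), with equal weights, gives

$$\begin{aligned}k\big(\mathscr L(\bar x,v)-\mathscr L(u,\bar y)\big)={}&\frac1\eta\sum_t\langle\Delta G_t,u-x_t\rangle+\frac1\eta\sum_t\langle v-y_t,\Delta F_t\rangle\\&+\sum_{t<k}\langle\Delta y_{t+1},A\Delta x_t\rangle+\langle v-y_k,A\Delta x_k\rangle.\end{aligned}$$

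By Lemma 6.1 and Young's inequality, the first line on the right is at most

$$M\big(C-3\|x^\#\|_p^p-3\|y^\#\|_{p'}^{p'}\big).$$

Apply $A$ to a Gaussian combination of the $\Delta x_t$ and take $p$-th moments. This gives the Marcinkiewicz–Zygmund inequality

$$\Big\|\Big(\sum_t|A\Delta x_t|^2\Big)^{1/2}\Big\|_p\le M\Big\|\Big(\sum_t|\Delta x_t|^2\Big)^{1/2}\Big\|_p.$$

By the pointwise Cauchy–Schwarz inequality and Hölder's inequality, the second line is at most

$$M\|x^\#\|_p\big(\|y^\#\|_{p'}+1\big)\le M\big(2\|x^\#\|_p^p+\|y^\#\|_{p'}^{p'}+1\big).$$

We use $|\bar x|\le x^\#$ and take the supremum over $u$ and $v$. For some $C_0\ge1$ depending only on $p$,

$$\langle c,\bar x\rangle+\|A\bar x-b\|+\|c+A^*\bar y\|+\langle\bar y,b\rangle+\frac Mk\|\bar x\|^p\le\frac{C_0M}k. \tag{6.3}$$

Set $K=(4C_0)^{1/(p-1)}$ and $k=\lceil8KC_0\kappa\rceil$. For (R), take $c=0$ and scale $b$ so that $\|b\|=\sigma$. Then (A0) and (6.3) give $\|A\bar x-b\|\le\sigma/2$ and $\|\bar x\|\le C_0^{1/p}\le K$.

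For (T), take $b=0$ and scale $c$ so that $\|c\|=4C_0M/k$. If $\|c+A^*\bar y\|>\|c\|/2$, then

$$\langle c,\bar x\rangle+\|A\bar x\|+\frac Mk\|\bar x\|^p\le-\tfrac14\|c\|.$$

This implies $\|\bar x\|^{p-1}\le4C_0$. Since $2K\|c\|/\sigma\le1$, the second alternative of (T) holds. Both tasks are homogeneous, so the scalings can be undone. ∎

## 7. Solution of the Subproblem.

We now return to (1.1). An outer iteration of ALESQP requires a pair $(x,\zeta)$ with

$$\|g(x)\|\le\delta\qquad\text{and}\qquad\|f'(x)+g'(x)^*\zeta\|\le\varepsilon, \tag{7.1}$$

where $f$ stands for the current augmented Lagrangian.

*Assumption 7.1 (Regularity of the Subproblem).* The iterates lie in an open convex set $\mathcal O\subseteq X$ on which the following conditions hold with known constants.
- (A3) $f\ge f_{\rm low}$ and $\|f'\|\le M_f$. The derivatives $f'$ and $g'$ are Lipschitz continuous with constants $L_f>0$ and $L_g$.
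- (A4) $g'(x)$ satisfies (A0) for every $x\in\mathcal O$.

Fix a basic solver with constant $K$ and cost $k_0$, and tolerances $0<\varepsilon\le M_f$ and $\delta>0$. Set $\rho=4KM_f/\sigma$ and $\Lambda=L_f+\rho L_g$.

**LEMMA 7.2.** *Let (A0) hold and $\|c\|\le M_f$. With $O(k_0\log(32KM_f/\varepsilon))$ products, one can find either $\zeta$ with $\|c+A^*\zeta\|\le\varepsilon$, or $\tau$ with*

$$\|\tau\|\le1\qquad\text{and}\qquad\langle c,\tau\rangle+\rho\|A\tau\|\le-\varepsilon/(16K).$$

*Proof.* Start with $\zeta=0$. While $\tilde c=c+A^*\zeta$ has norm greater than $\varepsilon$, apply (T) to $\tilde c$. If it returns $y$, add $y$ to $\zeta$. This halves $\|\tilde c\|$, so it happens at most $\lceil\log_2(M_f/\varepsilon)\rceil$ times.

Suppose that (T) returns $x$ instead. The inequality in (T) and $\|x\|\le K$ imply $\|Ax\|\le\sigma/2$. Apply Lemma 3.3(b) to $b=Ax$ with tolerance $\omega=\varepsilon/(32KM_f)$. It yields $x'$ with $\|x'\|\le2K\|Ax\|/\sigma\le K$. The vector $\tau=(x-x')/(2K)$ satisfies

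$$\|\tau\|\le1,\qquad\langle\tilde c,\tau\rangle\le-\varepsilon/(8K),\qquad\|A\tau\|\le\omega\sigma/(4K).$$

Moreover, $\|\zeta\|\le\|\tilde c-c\|/\sigma\le\rho$. Therefore

$$\langle c,\tau\rangle+\rho\|A\tau\|\le\langle\tilde c,\tau\rangle+2\rho\|A\tau\|\le-\frac\varepsilon{8K}+2M_f\omega=-\frac\varepsilon{16K}.\qquad∎$$

**Algorithm 7.1** Composite-Step Method

**Input:** $x_0$. Set $r_n=M_f/(2\Lambda)$ and $r_\tau=\varepsilon/(32K\Lambda)$.

**for** $j=0,1,\dots$ **do**
1. Apply Lemma 7.2 with $A=g'(x_j)$ and $c=f'(x_j)$.
2. If it yields $\zeta$ and $\|g(x_j)\|\le\delta$, **return** $(x_j,\zeta)$. If it yields $\zeta$ and $\|g(x_j)\|>\delta$, set $\tau=0$.
3. Compute $n$ by (R) with $b=-g(x_j)$.
4. Set $\theta=\min\{1,\sigma r_n/(K\|g(x_j)\|)\}$, with $\theta=1$ if $g(x_j)=0$.
5. Set $x_{j+1}=x_j+\theta n+r_\tau\tau$.

**end for**

**THEOREM 7.3.** *Under Assumption 7.1, Algorithm 7.1 returns a pair satisfying (7.1) after at most*

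$$\big(f(x_0)+\rho\|g(x_0)\|-f_{\rm low}\big)\max\Big\{\frac{1024K^2\Lambda}{\varepsilon^2},\ \frac{2\sigma}{KM_f\delta}\Big\}$$

*updates of $x_j$. Each iteration uses $O(k_0\log(32KM_f/\varepsilon))$ products. One may take $K=1$ and $k_0=O(\beta_X\beta_Y\kappa)$ if $X$ and $Y$ are UMD. One may take $K=1$ and $k_0\le C\kappa^q$, with $C$ and $q$ depending only on $Y$, if $Y$ is superreflexive.*

*Proof.* Let $\Phi=f+\rho\|g\|$ and $\nu=\min\{K\|g(x_j)\|/\sigma,r_n\}$. By (R), we have $\|\theta n\|\le\nu$ and

$$\theta\langle c,n\rangle+\rho\big(\|g(x_j)+\theta An\|-\|g(x_j)\|\big)\le M_f\nu-\tfrac12\rho\theta\|g(x_j)\|=-M_f\nu.$$

Let $\chi=1$ if $\tau\ne0$, and $\chi=0$ otherwise. By (A3) and Lemma 7.2,

$$\Phi(x_{j+1})-\Phi(x_j)\le-M_f\nu-\chi\frac{r_\tau\varepsilon}{16K}+\Lambda(\nu^2+\chi r_\tau^2)\le-\tfrac12M_f\nu-\chi\Lambda r_\tau^2.$$

At every update, either $\chi=1$ or $\nu\ge\min\{K\delta/\sigma,r_n\}$. Also, $M_fr_n/2\ge\Lambda r_\tau^2$. Hence $\Phi$ decreases by at least $\min\{\Lambda r_\tau^2,KM_f\delta/(2\sigma)\}$. The iteration bound follows from $\Phi\ge f_{\rm low}$. The costs follow from Lemma 7.2 and Theorems 5.2 and 5.4. ∎

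*Remark 7.4 (Use within ALESQP).* The penalty terms of [3] are bounded below and have Lipschitz continuous derivatives [3, Prop. 4.3]. If $\mathcal O$ is bounded and the original data satisfy (A3) and (A4), then so does each subproblem, with constants that depend on the current penalties and multipliers. Theorem 7.3 thus supplies a Banach-space subproblem solver. It is a first-order method, and the theorem does not bound the number of outer iterations.

## 8. Applications.

We record three consequences. We have not tested the methods numerically.

### 8.1. Finite Element Spaces.

Let $X=W_0^{1,p}(\Omega)\times L^r(\Omega)$ and $Y=W^{-1,p}(\Omega)$ with $1<p,r<\infty$. In a conforming discretization, $X_h$ is a subspace of $X$, and the dual $Y_h$ of the test space is a quotient of $Y$. By (F1), the product counts in Theorems 5.2 and 7.3 are uniform over all meshes and polynomial degrees, provided the discrete constants in (A0) and (A3) and the initial merit values are uniform.

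### 8.2. Convex Tangential Subproblems.

Consider minimizing $\varphi$ over a trust region $U$ subject to $Ax=b$, under (A1) and (A2). Suppose that $(x^*,y^*)$ is a saddle point of $\mathscr L$ on $U\times Y^*$, and take $V=B_\rho^{Y^*}$ with $\rho\ge2\|y^*\|$. Then

$$-\|y^*\|\,\|A\bar x-b\|\le\varphi(\bar x)-\varphi(x^*)\le\operatorname{gap}(\bar x,\bar y)-\rho\|A\bar x-b\|.$$

Theorem 5.1 therefore bounds both the objective error and $\frac\rho2\|A\bar x-b\|$. The kernel of $A$ need not be complemented.

### 8.3. The Maximum Norm.

For $n\ge2$ and $p=2+\log n$, the norms of $\ell_\infty^n$ and $\ell_p^n$ differ by at most the factor $e$. By (F1), the UMD constants of $\ell_\infty^n$ and $\ell_1^n$ are $O(\log n)$. Theorem 5.1 then solves $\min_{\|x\|_\infty\le1}\|Ax-b\|_\infty$ to accuracy $\varepsilon\le M$ with $O(M\varepsilon^{-1}\log^2n)$ products, where $M\ge\|A\|_{\infty\to\infty}$. In contrast to [27], no access to the entries of $A$ is needed, but we do not bound the work between products.
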